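# Egalitarian Kidney Exchange with Cycles and Chains: The Price of Lorenz Dominance beyond Matroids

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pairwise kidney exchange admits a lottery that Lorenz-dominates all others: for every $t$ at once, it maximizes the total utility of the $t$ worst-off patients. This fails as soon as three-way exchanges are allowed. We determine how much of it survives. If cycles and chains have at most $k$ vertices, some lottery is optimal for all $t$ within a factor that does not depend on the size $n$ of the pool. The best such factor is $2\ln k+\ln\ln k+O(1)$, and for $k=3$ it lies between $2.5$ and $3.22$. Water-filling can be off by a factor approaching $(k-1)^2$.

The upper bound comes from a relaxation of the matroid axiom, under which we find the optimal factor exactly. Our algorithm attains the bound, up to $1+\varepsilon$, in polynomial time given an exact maximum-weight clearing routine. Finally, we consider patients who may hide compatible donors. Every strategy-proof mechanism loses a factor of at least $k-2$, but for fixed $k$ we give a polynomial-time strategy-proof mechanism that loses only $n^{o(1)}$.

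**Categories and Subject Descriptors:** F.2.2 [Nonnumerical Algorithms and Problems]; J.4 [Social and Behavioral Sciences]: Economics

**General Terms:** Algorithms, Economics, Theory

**Keywords:** Kidney Exchange, Lorenz Dominance, Approximate Majorization, Strategy-proofness

## 1. INTRODUCTION

A kidney exchange program decides which patients receive a transplant. Since not everyone can be served, it is natural to decide by lottery. For pairwise exchange there is a canonical choice. The egalitarian lottery of Roth, Sönmez and Ünver [19] is Lorenz-dominant and strategy-proof, and Li, Liu, Huang and Tang [15] compute it in polynomial time by water-filling. Li et al. pose the extension to cycles and chains as the next problem. That extension meets three obstacles.

The first is structural. The pairwise theory works because the sets of patients who can be served together form a matroid. With longer exchanges they do not, and the standard fairness objectives select different lotteries [4]. A program that commits to one objective has no assurance about the others.

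The second is computational. Even maximizing the number of transplants is NP-hard with three-way cycles [1]. Programs do solve weighted clearing problems in practice, so a fair mechanism should need nothing stronger.

The third concerns incentives. A rule that favors badly placed patients can reward a patient for making others dependent on her.

### 1.1 Our Contribution

Call a lottery *$\alpha$-Lorenz-dominant* if, for every $t$, the total utility of its $t$ worst-off patients is at least $1/\alpha$ of the best possible. Let $\alpha_k$ be the least factor achievable in every pool whose exchanges have at most $k$ vertices. Write $H_d=1+\frac12+\dots+\frac1d$, and define

$$f_q(K)=\frac{(K+q-1)\ln K}{K-1},\qquad \beta(q)=\inf_{K>1}f_q(K).$$

Thus $\beta(1)=1$, $\beta(2)=2$ and $\beta(4)\le 2\ln5<3.22$. Our main result is that, for all $k\ge3$,

$$\beta(k-1)+H_{k-1}-1\;\le\;\alpha_k\;\le\;\beta\big((k-1)^2\big).$$

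Both sides are $2\ln k+\ln\ln k+O(1)$. At $k=2$ the upper bound is $1$, which is the pairwise theorem. The paper proceeds as follows.

1. (Sections 2 and 3) We define *$q$-mergeable* systems. They include intersections of $q$ matroids and, for $q=(k-1)^2$, kidney exchange. The *merging algorithm* shows that each has a $\beta(q)$-Lorenz-dominant lottery. For kidney exchange, a $\rho$-approximate clearing routine yields the factor $(1+\varepsilon)\rho\,\beta((k-1)^2)$ in polynomial time.

2. (Section 4) We prove the lower bound on $\alpha_k$. We also show that $\beta(q)$ is exactly optimal for every $q$, already for intersections of $q$ partition matroids.

3. (Section 5) We show that strategy-proofness forces a factor of at least $k-2$, exponentially more than $\alpha_k$. For fixed $k$, we give a polynomial-time strategy-proof mechanism with factor $\exp(O(\sqrt{\log n\log\log n}))$. These two bounds do not match.

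### 1.2 Other Related Work

Exact Lorenz dominance is known for bipartite matching [3], convex games [6] and generalized polymatroids [20]. The approximate notion comes from work on fair resource allocation [13, 9]. The general theorem of Goel and Meyerson [9] gives $O(\log n)$ in our setting. We know of no earlier bound independent of $n$ for $k\ge3$.

The closest work on kidney exchange is by Chang, Khare and Shmoys [4]. They use a clearing routine to optimize any *one* concave fairness objective. They also show that serving one prescribed patient costs at most $(k-1)^2-1$ transplants, and Lemma 1(b) extends that argument to sets of patients. Hartman et al. [11] reduce leximin to weighted optimization. Our Lemma 2 is a standard reduction of the same kind. Hatfield [12] and Emek and Shpiro [7] give strategy-proof mechanisms for bounded cycles, with guarantees on efficiency rather than on the worst-off patients.

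We borrow several techniques. Feldman and Haba [8] separate weight scales in $q$-extendible systems at a cost of $O(\log q)$, and randomly shifted geometric scales appear in robust matching [17]. The number $\beta(q)$ is already known in statistics: it is Vovk and Wang's constant for the harmonic mean of $q$ arbitrarily dependent p-values [21]. The coupling in our lower bound comes from that literature [22, 23]. The rounds of our strategy-proof mechanism follow the sample-and-prune pattern of [5, 14].

### 1.3 Problem Description

A pool is a directed graph on a set $V$ of $n$ vertices. Each vertex is a *patient* (with her donor) or an *altruist*. An arc $(u,v)$ means that the donor at $u$ is compatible with patient $v$. An *exchange* is a directed cycle, or a directed path starting at an altruist, with between $2$ and $k$ vertices. A *packing* is a set of disjoint exchanges, and it *serves* the patients it contains.

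A *lottery* is a distribution over packings. Its *profile* $x$ gives each vertex its probability of being served. Altruists have $x_v=0$; such coordinates merely shift the index $t$ below. Put $x(S)=\sum_{v\in S}x_v$ and

$$L_t(x)=\min_{|S|=t}x(S),\qquad \mathrm{OPT}_t=\max\{L_t(y): y\text{ is a feasible profile}\}.$$

**Definition 1.** A feasible profile $x$ is *$\alpha$-Lorenz-dominant* if $\alpha L_t(x)\ge \mathrm{OPT}_t$ for all $t\in[n]$.

Such a profile approximates every symmetric, concave, nondecreasing welfare function $W$ with $W(0)\ge0$ within the factor $\alpha$ [16, 9]. This covers the number of transplants, the minimum utility and the Nash geometric mean.

**Example 1.** Let $d=k-1$. Take a path $h_1\to\dots\to h_d$ and $N$ patients $a$, each with arcs $h_d\to a\to h_1$. Attach to each $h_l$ a $k$-cycle through $d$ new patients. Maximizing the minimum utility gives each of the $t=N+d^2$ patients off the path exactly $1/(N+1)$. So water-filling has $L_t\to1$ as $N\to\infty$, while the $d$ attached cycles give $L_t=(k-1)^2$.

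## 2. PRELIMINARIES

An *independence system* is a nonempty family $\mathcal I\subseteq2^V$ closed under subsets. Its feasible profiles are the convex combinations of the vectors $\chi_I$, $I\in\mathcal I$, and Definition 1 applies unchanged. The *exchange system* of a pool consists of the sets of patients that one packing can serve, possibly along with others. Since $L_t$ is monotone, it suffices to work with this system.

**Definition 2.** For an integer $q\ge1$, a system is *$q$-mergeable* if for all $A,B\in\mathcal I$ there is $C\in\mathcal I$ with

$$A\subseteq C\subseteq A\cup B,\qquad |C|\ge|B|-(q-1)|A|.$$

For $q=1$ this is the matroid axiom. A system is *$q$-extendible* [18] if, whenever $A\subseteq B\in\mathcal I$, $e\notin B$ and $A+e\in\mathcal I$, one can add $e$ to $B$ after deleting at most $q$ elements of $B\setminus A$. Intersections of $q$ matroids are $q$-extendible.

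**Lemma 1.** *(a) Every $q$-extendible system is $q$-mergeable.*

*(b) Every exchange system is $(k-1)^2$-mergeable. Given packings serving $A$ and $B$, a packing serving $C$ can be found in polynomial time.*

*Proof.* (a) Insert the elements of $A\setminus B$ into $B$ one at a time, protecting the elements of $A$ already present. Each insertion lowers the size by at most $q-1$.

(b) Start from the packing serving $B$. While some $a\in A$ is unserved, insert her exchange from the packing serving $A$, and delete the exchanges it meets. Inserted exchanges are disjoint from one another and so are never deleted. Hence there are at most $|A|$ steps.

A step deletes at most $k-1$ exchanges, because $a$ was unserved. Each of them leaves at most $k-1$ vertices uncovered, and $a$ becomes served. So the number of served patients in $A\cup B$ drops by at most $(k-1)^2-1$ per step. Let $C$ be the set of those served at the end. ∎

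For targets $\tau\in\mathbb R^n_{\ge0}$, let $D(\tau)=\{x\ge0: L_t(x)\ge\tau_t\text{ for all }t\}$.

**Lemma 2.** *Suppose that for every $w\ge0$ there is $I\in\mathcal I$ with $w(I)\ge\min_{z\in D(\tau)}w\cdot z$. Then $D(\tau)$ contains a feasible profile. If $\tau$ is rational and a subroutine supplies such sets $I$, a corresponding lottery can be found in polynomial time with polynomially many calls.*

*Proof.* If the feasible polytope misses $D(\tau)$, some $w$ separates them strictly. Since $D(\tau)$ is closed upward, $w\ge0$, contrary to the hypothesis.

For the algorithm, run the ellipsoid method [10] on the system

$$w\ge0,\qquad w\cdot(z-\chi_I)\ge1\quad\text{for all vertices $z$ of $D(\tau)$ and all $I\in\mathcal I$}.$$

Sorting gives a separation oracle for $D(\tau)$, so we can find a vertex $z$ minimizing $w\cdot z$. Together with the subroutine's $I$, it gives a violated inequality. The method ends with polynomially many pairs $(z_j,I_j)$ whose inequalities have no solution $w\ge0$. By Farkas' lemma, a linear program yields convex weights $\ell_j$ with $\sum_j\ell_j\chi_{I_j}\ge\sum_j\ell_jz_j\in D(\tau)$. ∎

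We will also use the following observation. If exactly $z$ vertices lie in no independent set and $t>z$, then

$$\mathrm{OPT}_t\ge (t-z)/n. \tag{1}$$

Indeed, we can pick a uniformly random vertex and serve it if possible. For $t\le z$ we have $\mathrm{OPT}_t=0$.

## 3. THE MERGING ALGORITHM VIA LINEAR PROGRAMMING

Water-filling commits to the worst-off patients first. In a matroid this is free, but now each commitment can destroy $q-1$ units of later service. The merging algorithm therefore commits in batches, so that the earlier batches do little damage to the next one. Put $c=q-1$.

**The weighted step.** We are given weights $w\ge0$, numbers $\omega_1\ge\dots\ge\omega_R\ge0$, and independent sets $B_1,\dots,B_R$. The set $B_b$ has at least $b$ elements, each of weight at least $\omega_b$.

A *schedule* is an integer sequence $0=m_0<m_1<\dots<m_r$ with $b_j:=m_j+cm_{j-1}\le R$ for all $j\ge1$. Its *value* is $\sum_j(m_j-m_{j-1})\,\omega_{b_j}$.

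1. Find a schedule of maximum value. This is a longest path in an acyclic graph on $\{0,\dots,R\}$.
2. Start with $I_0=\emptyset$. At step $j$, apply Definition 2 to $A=I_{j-1}$ and $B=B_{b_j}$. The result contains $I_{j-1}$ and has at least $b_j-cm_{j-1}=m_j$ elements. Let $I_j$ consist of $I_{j-1}$ and $m_j-m_{j-1}$ of the new elements.

The new elements lie in $B_{b_j}$. So the final set weighs at least the value of the schedule.

**Lemma 3.** *Some schedule has value at least $(\omega_1+\dots+\omega_R)/\beta(q)$.*

*Proof.* Set $\omega(s)=\omega_{\lceil s\rceil}$ for $0<s\le R$, and $\omega(s)=0$ for $s>R$. Fix $K>1$ and $u\in[0,1)$. For $j\in\mathbb Z$ define

$$s_j=K^{j-u},\qquad a_j=\frac{K}{K+c}\,s_j,\qquad\text{so that}\qquad a_j+ca_{j-1}=s_j .$$

For the indices $j\ge0$ with $s_j\le R$, we construct nondecreasing random integers $X_j$ with $\mathbb EX_j=a_j$. Let $X_{-1}=0$. Let $X_0$ be $1$ with probability $a_0\le1$, and $0$ otherwise. For $j\ge1$ put

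$$X_j'=\max\{X_{j-1},\ \lceil s_j\rceil-cX_{j-1}\}.$$

Then $\mathbb EX'_j\ge s_j-ca_{j-1}=a_j\ge\mathbb EX_{j-1}$. An independent coin of suitable bias can therefore choose $X_j\in\{X_{j-1},X_j'\}$ with mean exactly $a_j$.

Whenever $X_j>X_{j-1}$, we have $X_j+cX_{j-1}=\lceil s_j\rceil\le R$. So the distinct values taken by the sequence form a schedule, of value $\sum_{j\ge0}(X_j-X_{j-1})\omega(s_j)$. Since $\omega(s_j)=\omega_1$ for all $j\le0$, its expected value is

$$\sum_{j\in\mathbb Z}(a_j-a_{j-1})\,\omega(s_j)=\frac{K-1}{K+c}\sum_{j\in\mathbb Z}s_j\,\omega(s_j).$$

Averaging over a uniform $u$ gives

$$\frac{K-1}{(K+c)\ln K}\int_0^\infty\omega(s)\,ds=\frac{\omega_1+\dots+\omega_R}{f_q(K)}.$$

The best schedule is at least this good for every $K>1$. ∎

**From weights to Lorenz curves.** Each Lorenz curve is convex, and hence so is the upper envelope of any family of them. This lets us turn the weighted step into a lottery.

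**Theorem 1.** *Let $\mathcal Y$ be a finite nonempty set of feasible profiles of a $q$-mergeable system. Some feasible $x$ satisfies $\beta(q)L_t(x)\ge L_t(y)$ for all $y\in\mathcal Y$ and all $t$.*

*In particular, the system has a Pareto efficient, $\beta(q)$-Lorenz-dominant profile, and $\alpha_k\le\beta((k-1)^2)$.*

*Proof.* Write $\beta=\beta(q)$, $Y_t=\max_{y\in\mathcal Y}L_t(y)$ and $Y_0=0$. We may assume $Y_n>0$. By convexity, the increments $p_t=Y_t-Y_{t-1}$ satisfy $0\le p_1\le\dots\le p_n$. We verify the hypothesis of Lemma 2 for $\tau=Y/\beta$.

Given $w\ge0$, number the vertices so that $w_1\ge\dots\ge w_n$, and put $w_{n+1}=0$. The vector $p/\beta$ lies in $D(\tau)$. So it suffices to find an independent set of weight at least $\sum_tw_tp_t/\beta$.

Let $R=\lceil Y_n\rceil$. For $b\in[R]$, let $t(b)$ be the least $t$ with $Y_t>b-1$. Some $y\in\mathcal Y$ has $y([t(b)])>b-1$. Hence some set in the support of its lottery has at least $b$ elements in $[t(b)]$. Let $B_b$ consist of these elements, and let $\omega_b=w_{t(b)}$. Summation by parts gives

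$$\sum_{b=1}^R\omega_b=\sum_t(w_t-w_{t+1})\lceil Y_t\rceil\ge\sum_t(w_t-w_{t+1})Y_t=\sum_tw_tp_t .$$

By Lemma 3, the weighted step produces the required set.

For the last claims, let $\mathcal Y$ contain a maximizer of each $L_t$. Replacing $x$ by a Pareto efficient profile above it preserves the guarantee. Lemma 1(b) gives the bound on $\alpha_k$. ∎

**Polynomial-time algorithms.** A *$\rho$-clearing routine* takes nonnegative weights on the patients and returns a packing serving at least $1/\rho$ of the maximum weight.

**Theorem 2.** *Consider kidney exchange, and let $\beta=\beta((k-1)^2)$ and $\varepsilon>0$.*

*(a) Given lotteries listed explicitly, one can compute a lottery whose $L_t$ is at least $1/((1+\varepsilon)\beta)$ times that of each of them, for all $t$. The time is polynomial in the input size and $1/\varepsilon$, and no clearing routine is needed.*

*(b) Given a $\rho$-clearing routine, a $(1+\varepsilon)\rho\beta$-Lorenz-dominant lottery can be computed in polynomial time with polynomially many calls.*

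*(c) For fixed $k$ and $\varepsilon$, a $(\frac{k+1}2+\varepsilon)\beta$-Lorenz-dominant lottery can be computed in polynomial time without any oracle.*

*Proof.* (a) Replace $\beta$ by a rational number in $[\beta,(1+\varepsilon)\beta]$ in the proof of Theorem 1. Keep a witnessing packing with every independent set. Scanning the supports and running the weighted step, through Lemma 1(b), is then a polynomial-time subroutine for Lemma 2.

(b) Fix $t$, and consider the targets with $\tau_t=\sigma$ and all other entries zero. If $\sigma\le\mathrm{OPT}_t/\rho$, then $D(\tau)$ contains $y/\rho$ for an optimal $y$. So the clearing routine is a valid subroutine for Lemma 2.

Try all $\sigma=(1+\varepsilon)^j/(\rho n)\le n$ with $j\ge0$, abandoning a trial if a call fails to meet the inequality in Lemma 2. By (1), the best lottery found has $L_t\ge\mathrm{OPT}_t/((1+\varepsilon)\rho)$. Apply (a) to the lotteries obtained for all $t$, and rescale $\varepsilon$.

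(c) List all exchanges. Berman's algorithm [2] approximates weighted $k$-set packing within $\frac{k+1}2+\varepsilon$ in polynomial time for fixed $k$ and $\varepsilon$. Apply (b) and rescale $\varepsilon$. ∎

## 4. A LOWER BOUND VIA HARMONIC MEANS

**Theorem 3.** *(a) For $q\ge2$ and $\alpha<\beta(q)$, some intersection of $q$ partition matroids has no $\alpha$-Lorenz-dominant profile.*

*(b) For $k\ge3$, we have $\alpha_k\ge\beta(k-1)+H_{k-1}-1$, even for pools without altruists.*

Our instances contain scarce *hubs* with prices $1,\frac12,\frac13,\dots$. Many classes of patients compete for them. Each class can use the hubs at nearly the best possible rate, and each is the bottleneck for its own value of $t$. Throughout, $d\ge2$; we take $d=q$ for (a) and $d=k-1$ for (b).

### 4.1 Grouping the Hubs

We use the following theorem of Wang and Wang [22]. *If a distribution on $[a,b]$ has a nonincreasing density and mean $\mu\ge a+(b-a)/d$, then there are $d$ random variables with this distribution whose sum is almost surely $d\mu$.* The next lemma is known in substance [23, 21]; we derive the form we need.

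**Lemma 4.** *There are random variables $U_1,\dots,U_d$, each uniform on $(0,1)$, with $\sum_l1/U_l\ge d\beta(d)$ almost surely.*

*Proof.* For $d=2$ take $U_2=1-U_1$. Now let $d\ge3$ and $c=d-1$. The function $dK\ln K-(K-1)(K+c)$ is nonnegative at $K=c$, since $\ln c\ge2(c-1)/(c+1)$. It tends to $-\infty$, so it has a root $K\ge c$. At this root,

$$d\,f_d(K)=(K+c)^2/K .$$

Put $\delta=1/(K+c)$. With probability $d\delta$, choose a uniform index $l$ and a uniform $Z\in(0,\delta)$. Set $U_l=Z$, and set the other variables to $1-cZ$. The sum $1/Z+c/(1-cZ)$ is nonincreasing for $Z\le1/(2c)$, and $\delta\le1/(2c)$. So it is at least its value at $Z=\delta$, which is $(K+c)^2/K$.

With the remaining probability $(K-1)\delta$, make each $U_l$ uniform on $[\delta,K\delta]$. Then $1/U_l$ has a decreasing density on $[a,Ka]$, where $a=1/(K\delta)$. Its mean is

$$\frac{\ln K}{(K-1)\delta}=\frac{a(K+c)}d=a+\frac{Ka-a}d .$$

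By the cited theorem, we can couple these variables so that their sum is $a(K+c)=(K+c)^2/K$.

The three ranges of $U_l$ are $(0,\delta)$, $[\delta,K\delta]$ and $(K\delta,1)$. Each receives probability equal to its length, so the marginals are uniform. ∎

**Lemma 5.** *Let $1<\gamma<\beta(d)$. For all large $m$ there are permutations $\pi_1,\dots,\pi_d$ of $[m]$ with $\sum_l1/\pi_l(i)\ge d\gamma/m$ for every $i$.*

*Proof.* Take $m$ independent samples $U^{(1)},\dots,U^{(m)}$ from Lemma 4. Let $\pi_l(i)$ be the rank of $U_l^{(i)}$, in increasing order, among the $l$th coordinates. Fix $\xi>0$. By the Glivenko–Cantelli theorem, for large $m$ we have $\pi_l(i)/m\le U_l^{(i)}+\xi$ for all $i,l$ with positive probability.

The function $\phi(z)=z/(1+\xi z)$ is increasing and subadditive. Therefore

$$\sum_l \frac m{\pi_l(i)}\ge\sum_l\phi\big(1/U_l^{(i)}\big)\ge\phi(d\beta(d)),$$

which is at least $d\gamma$ if $\xi$ is small. ∎

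Fix $\gamma$ as above and $\varepsilon\in(0,1)$. Choose $m_0\ge d^2/\varepsilon$ large enough for Lemma 5, and let $N>m_0$. The hubs are the pairs $(l,i)\in[d]\times[N]$, and $(l,i)$ has price $1/i$. Their total price is $dH_N$.

For each *level* $m\in\{m_0,\dots,N\}$, put $\theta_m=d\gamma/m$. We define a family of disjoint hub sets, called *teams*. Each team has some number of *seats*, and $r_m$ denotes the total number of seats at level $m$. We maintain the following property.

**(P)** A team at level $m$ with $b$ seats has total price at least $b\theta_m$.

*Construction A.* The teams of level $m$ are $\{(l,\pi_l(i)):l\in[d]\}$ for $i\in[m]$, each with one seat. So $r_m=m$.

*Construction B.* Start from A. For a hub $h$, let $b_m(h)=\min\{d,\lfloor\mathrm{price}(h)/\theta_m\rfloor\}$. If a team contains hubs with $b_m(h)\ge2$, replace it by those hubs. Each becomes a singleton team with $b_m(h)$ seats. Exactly $d\lfloor m/(jd\gamma)\rfloor$ hubs have price at least $j\theta_m$, and for $j\ge2$ all of them occur at level $m$. Hence

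$$r_m\ge m+\sum_{j=2}^dd\Big\lfloor\frac m{jd\gamma}\Big\rfloor\ge(1-\varepsilon)\Big(1+\frac{H_d-1}\gamma\Big)m .$$

In B, the hubs and seats of any team number at most $d+1$ together.

In both constructions we discard hubs that lie in no team. We have $r_m\ge\sigma m$, with $\sigma=1$ in A and $\sigma=(1-\varepsilon)(1+(H_d-1)/\gamma)$ in B.

### 4.2 Realizing the Instances

Give each seat of level $m$ its own set of $s_m$ *candidates*, with $s_m$ chosen below. An *outcome* selects disjoint teams, from any levels, and serves one candidate for each of their seats.

For (a), use A and let the candidates be the ground set. A set of candidates can be served exactly when it uses each hub at most once. For each $l$, the constraints at the hubs $(l,\cdot)$ form a partition matroid. So this is an intersection of $d$ partition matroids.

For (b), use B. The hubs are now patients too, and we need a directed graph without unintended short cycles. We first pass to a cover of the bipartite incidence graph between hubs and teams, treating teams of different levels as distinct.

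Every finite graph with edge set $E$ has a cover of at least twice its girth. Take the fibre $\mathbb Z_2^E$, and let crossing an edge flip its coordinate. A cycle upstairs projects to a closed non-backtracking walk using every edge an even number of times. That walk contains a cycle, each of whose edges it uses at least twice.

Iterating, we get a $\Lambda$-fold cover of girth greater than $2k$, for some $\Lambda$. Copies inherit prices, levels and seats. Property (P) and disjointness within each level persist, while the total price and all $r_m$ are multiplied by $\Lambda$. We assign candidates after taking this cover. In case (a), put $\Lambda=1$.

For a team $\{h_1,\dots,h_a\}$ with candidate sets $P_1,\dots,P_b$, add all arcs of the pattern

$$h_1\to\dots\to h_a\to P_1\to\dots\to P_b\to h_1 .$$

Two teams share at most one hub, so every arc belongs to one team. The cycles within a team go once around this pattern and have length $a+b\le k$.

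Suppose a cycle of length at most $k$ uses arcs of several teams. It splits into $j$ maximal runs, $2\le j\le k$, joined at distinct hubs. This gives a closed non-backtracking walk of length $2j$ in the incidence graph, contradicting its girth. Thus packings are exactly the outcomes, with the hubs of the selected teams also served.

### 4.3 Proof of Theorem 3

Let $C_m$ be the set of candidates of level $m$, so $|C_m|=r_ms_m$. Put $t_m=|C_{m_0}\cup\dots\cup C_m|$, and let $Z_m$ consist of all other elements of the instance. Choose $s_N,s_{N-1},\dots$ in this order, as positive integers with $s_m\ge|Z_m|/\varepsilon$.

Consider the following lottery. With probability $1-\varepsilon$, select all teams of level $m$ and fill each seat uniformly at random. Otherwise, serve a uniformly random member of $Z_m$, if there is one. Everyone in $C_m\cup Z_m$ gets at least $(1-\varepsilon)/s_m$. Any $t_m$ elements include at least $|C_m|$ of them, so

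$$\mathrm{OPT}_{t_m}\ge(1-\varepsilon)r_m\ge(1-\varepsilon)\Lambda\sigma m .$$

If $x$ is $\alpha$-Lorenz-dominant, it follows that

$$x(C_{m_0}\cup\dots\cup C_m)\ge(1-\varepsilon)\Lambda\sigma m/\alpha .$$

By (P), no outcome has $\theta$-weighted service exceeding the total price. Summation by parts now gives

$$\Lambda dH_N\ \ge\ \sum_{m}\theta_m\,x(C_m)\ \ge\ \sum_{m=m_0}^{N-1}(\theta_m-\theta_{m+1})\frac{(1-\varepsilon)\Lambda\sigma m}\alpha\ =\ \frac{(1-\varepsilon)\Lambda\sigma d\gamma}\alpha\,(H_N-H_{m_0}).$$

Hence $\alpha\ge(1-\varepsilon)\sigma\gamma(1-H_{m_0}/H_N)$. Let $N\to\infty$, then $\varepsilon\to0$ and $\gamma\to\beta(d)$. The bound tends to $\beta(d)$ in A and to $\beta(d)+H_d-1$ in B. ∎

**Corollary 1.** *For every $q\ge1$, the optimal factor for $q$-mergeable systems, for $q$-extendible systems and for intersections of $q$ matroids is exactly $\beta(q)$. For kidney exchange, $5/2\le\alpha_3\le2\ln5$ and $\alpha_k=2\ln k+\ln\ln k+O(1)$.*

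*Proof.* Given Theorems 1 and 3, it remains to check that $\beta(q)=\ln q+\ln\ln q+1+o(1)$. Write $f_q(K)=\ln K+q\ln K/(K-1)$. Taking $K=q\ln q$ gives the upper bound. For $K\ge q$,

$$f_q(K)\ge\ln K+\frac{q\ln q}K\ge\ln(q\ln q)+1 .$$

For $K\le q$, monotonicity of $\ln K/(K-1)$ gives $f_q(K)\ge2\ln(q/2)$, by treating $K\le q/2$ and $K>q/2$ separately. This is larger when $q$ is large. ∎

## 5. RELATION WITH STRATEGY-PROOFNESS

As in [19], a patient may hide compatible donors, that is, delete arcs entering her vertex. A mechanism is *strategy-proof* if this never raises her probability of being served. It is *$\alpha$-Lorenz-dominant* if its lottery is so in every reported pool. For $k=2$ one can have strategy-proofness and $\alpha=1$ together.

### 5.1 The Cost of Incentives

**Theorem 4.** *Let $k\ge4$. If a strategy-proof mechanism guarantees $\alpha L_1(x)\ge\mathrm{OPT}_1$ in every pool, then $\alpha\ge k-2$. In particular, water-filling is manipulable.*

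*Proof.* Let $d=k-2$, and start with a path $h\to z_1\to\dots\to z_{k-3}$. For each $j\in[m]$, add a patient $v_j$ with incoming arcs from $h$ and $z_{k-3}$. Add also a path $a_{j,1}\to\dots\to a_{j,d}$, with arcs $v_j\to a_{j,i}\to h$ for all $i$. Every cycle contains $h$ and exactly one $v_j$. So in this pool, $\sum_jx_{v_j}\le1$.

Suppose $v_j$ hides the arc from $h$. Each remaining exchange through her contains exactly one $a_{j,i}$, and these $d$ exchanges are the only ones serving those patients. Together with the $m-1$ cycles $(h,v_{j'},a_{j',1},\dots,a_{j',d})$ for $j'\ne j$, they cover all vertices. So $\mathrm{OPT}_1\ge1/(m-1+d)$, and $v_j$ obtains at least $d/(\alpha(m-1+d))$.

By strategy-proofness, each $v_j$ obtains as much in the original pool. Hence $\alpha\ge md/(m-1+d)$. Let $m\to\infty$. ∎

### 5.2 A Strategy-Proof Mechanism

The mechanism runs several greedy rounds, dropping after each one the patients who are easy to serve. A patient could try to influence who is dropped. We deter this with a random cutoff time, which strictly rewards every exchange she reports.

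A *request* is a pair $(i,C)$, where $C$ is an exchange and $i\in C$ is a patient. There are at most $m=2kn^k$ possible requests. Let $J$ be the least integer with $s_0:=2^{1-J}\le1/(2(m+1))$. Define

$$\Gamma=\{1,\tfrac12,\dots,s_0\},\qquad \eta=\frac1{12J},\qquad T=\Big\lceil\sqrt{\ln n/\ln J}\Big\rceil,\qquad \Delta=\big\lceil(2n^2)^{1/T}\big\rceil .$$

None of these depends on the reports.

1. Choose $\lambda\in\Gamma$ uniformly, and set $p=\lambda/(2k^2\Delta)$. Initially all patients are *active*.
2. For $r=1,\dots,T$, do the following with fresh randomness.
   - *Sample* each patient independently with probability $p$. Give each request an independent uniform time in $[0,1]$.
   - Scan the requests of sampled active patients in order of time. Accept a request if its exchange is disjoint from those already accepted. Call the resulting packing $M_r$.
   - An active patient, sampled or not, *passes* if one of her requests is disjoint from all exchanges accepted before its time. Patients who pass become inactive.
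3. Choose a round $r$ with probability $\nu_r$ proportional to $\eta^r$, and a uniform cutoff $s\in\Gamma$. Output the exchanges of $M_r$ accepted by time $s$.

Until one of her requests is accepted, a patient has no effect on a scan. This gives the following property.

**(Q)** Whether an active patient passes does not depend on her own sampling coin in that round. If she passes and is sampled, exactly one of her requests is accepted. If she does not pass, the scan is the same for both values of her coin, and all her exchanges meet $M_r$.

**Theorem 5.** *The mechanism is strategy-proof and $4k^2\Delta J^2(12J)^T$-Lorenz-dominant. For fixed $k$, this factor is $\exp(O(\sqrt{\log n\log\log n}))$, and the mechanism runs in expected polynomial time.*

*Proof of strategy-proofness.* Allow each round to have its own set of available requests. When $v$ hides arcs, only requests whose exchange contains $v$ disappear. So it suffices to show that adding one request $(i,C)$ with $v\in C$ to one round $r$ cannot hurt $v$.

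Fix $\lambda$ and the earlier rounds. Assume $i$ is active, since otherwise nothing changes. Fix all the randomness of round $r$ except the coin of $i$ and the time $\tau$ of the new request. Consider the old scan with $i$ sampled. Let $\zeta$ be the first time it accepts an exchange meeting $C$, with $\zeta=1$ if it never does.

*Gain in round $r$.* The scan changes only if $i$ is sampled and $\tau<\zeta$. In that case the scans agree before $\tau$, and the new one serves $v$ at time $\tau$. So $v$ loses under no cutoff, and she gains if $i$ is sampled and $\tau\le s<\zeta$. If $\zeta>s_0$, some $s\in\Gamma$ lies in $[\zeta/2,\zeta)$. Her gain is therefore at least

$$\nu_r\,p\,\frac{\zeta-s_0}{2J}.$$

*Loss in later rounds.* There are two cases.

- If $i$ is sampled, later rounds can change only when $\tau<\zeta$. This event has probability $p\zeta$.
- If $i$ is not sampled, the only possible change is that $i$ now passes and previously did not. By (Q), this also requires $\tau<\zeta$. It can affect $M_{r+j}$ only if $i$ is sampled in one of the next $j$ rounds, which has probability at most $jp$.

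The total loss is thus at most

$$\nu_r\,p\,\zeta\sum_{j\ge1}(1+j)\eta^j\le3\eta\,\nu_r\,p\,\zeta=\nu_r\,p\,\frac\zeta{4J}.$$

Finally, average over the fixed randomness of round $r$. The time $\zeta$ is at least the minimum of $m$ independent uniform times, so $\mathbb E\zeta\ge1/(m+1)\ge2s_0$. Hence the expected gain is at least $\nu_rp\,\mathbb E\zeta/(4J)$, which covers the expected loss.

*Proof of the Lorenz guarantee.* Fix $t$ with $\mathrm{OPT}_t>0$ and a profile $y$ attaining it. Let $\mu$ be the $t$th smallest entry of $y$. With $z$ as in (1), we have $\mathrm{OPT}_t\le(t-z)\mu$, so $\mu\ge1/n$. Condition on the value $\lambda\in\Gamma$ with $\mu\le\lambda<2\mu$.

Let $A_r$ be the set of active patients at the start of round $r$. Define the deficit

$$d_r=\sum_{v}\min(y_v,\mu)-\mu\cdot\#\{\text{patients who passed before round }r\}.$$

A patient who has passed contributes at most zero, so $d_{r+1}\le y(A_{r+1})$.

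By (Q), every exchange containing a patient of $A_{r+1}$ meets $M_r$. A packing has at most $k|M_r|$ such exchanges, so $y(A_{r+1})\le k^2|M_r|$. Also by (Q), $\mathbb E|M_r|$ is $p$ times the expected number who pass in round $r$. Therefore

$$\mathbb Ed_{r+1}\le k^2p\,\frac{\mathbb Ed_r-\mathbb Ed_{r+1}}\mu\le\frac{\mathbb Ed_r-\mathbb Ed_{r+1}}\Delta .$$

The last step is valid because $d_r\ge d_{r+1}$. It follows that $\mathbb Ed_{r+1}\le\mathbb Ed_r/(1+\Delta)$. Since $d_1\le n$, we get

$$\mathbb Ed_{T+1}\le\frac n{\Delta^T}\le\frac1{2n}\le\frac{\mathrm{OPT}_t}2 .$$

Let $g_v$ be the probability, given $\lambda$, that $v$ ever passes. We have $\sum_v\min(y_v,\mu)=\mathrm{OPT}_t+(n-t)\mu$. So every set $S$ of size $t$ satisfies

$$\mu\,g(S)\ge\mu\,g(V)-(n-t)\mu=\mathrm{OPT}_t-\mathbb Ed_{T+1}\ge\mathrm{OPT}_t/2 .$$

By (Q), a patient who passes in round $r$ is served in $M_r$ with conditional probability at least $p$. Our value of $\lambda$ and the cutoff $s=1$ each have probability $1/J$, and $\nu_r\ge\eta^T$ for all $r$. Hence the mechanism's profile satisfies

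$$x(S)\ge\frac{\eta^T}{J^2}\,p\,g(S)\ge\frac{\mathrm{OPT}_t}{4k^2\Delta J^2(12J)^T}.$$

For fixed $k$ we have $J=O(\log n)$. Both $\ln\Delta$ and $T\ln(12J)$ are then $O(\sqrt{\log n\log\log n})$. There are polynomially many requests, and their times can be generated bit by bit as comparisons require. ∎

## 6. FUTURE WORK

We have determined $\alpha_k$ up to an additive constant, but not exactly. The most relevant open value is $\alpha_3$, for which we suspect that $5/2$ is correct. For strategy-proof mechanisms, we do not know whether a factor independent of $n$ is possible, and our mechanism is not designed to be Pareto efficient. Finally, the merging algorithm uses the ellipsoid method. A combinatorial implementation, playing the role that parametric flow plays for pairwise exchange, would be valuable.
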